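# A Short Proof for Computing Disjoint Paths on Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a $d$-polytope be given by $n$ inequalities, with its edges directed by a linear function in general position. Avis and Kaluzny showed how to find $k$ vertex-disjoint monotone paths from source to sink, or as many as exist, while storing only the current paths and the vertices marked by a search. Given a starting dictionary and unit-cost arithmetic, their time bound is $O(knd^3|B|)$, where $B$ is the set of lex-positive bases, and $O(knd|V|)$ for nondegenerate input with vertex set $V$. We give a short proof from the elements of the simplex method. The paths are kept as a matching, so the search has a single rule. Each vertex is named by its objective value, so no canonical basis is computed. The general bound improves to $O(knd^2|B|)$.

## 1 Introduction

Let $P=\{x\in\mathbb R^d: a_ix\le b_i,\ i=1,\dots,n\}$ be a full dimensional polytope with vertex set $V$, where $n>d\ge2$. We call $P$ *simple* if exactly $d$ of the inequalities are tight at each vertex. Throughout, $cx$ is a linear function in *general position*, meaning that it is injective on $V$.

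Directing each edge towards its higher end gives an acyclic digraph $D_c(P)$. Its source $s$ minimizes $cx$ and its sink $t$ maximizes $cx$. The other vertices are *inner*. Distinct directed $s$–$t$ paths are *disjoint* if they share no inner vertex.

**Theorem 1 (Holt and Klee [8])** *The digraph $D_c(P)$ contains $d$ disjoint $s$–$t$ paths.*

The digraph may be exponentially larger than the input, so one would like to find such paths without building it. Avis and Kaluzny [3] did this by pivoting. Their bounds involve the set $B$ of lex-positive bases, defined in Section 3.

We follow the conventions of their analysis. Arithmetic operations and comparisons have unit cost. A starting dictionary for the lexicographic simplex method is given, so phase one is not charged. The $O(nd)$ numbers in the input and in one working dictionary are not counted as space.

**Theorem 2 (Avis and Kaluzny [3, Theorem 3])** *If $D_c(P)$ has $k$ disjoint $s$–$t$ paths, then $k$ such paths can be computed in $O(knd^3|B|)$ time, or $O(knd|V|)$ time if $P$ is simple. Iteration $i$ uses $O(d|U_{i-1}|+d|S_i|)$ space. Here $U_{i-1}$ is the vertex set of the $i-1$ paths already found, and $S_i$ is the set of vertices marked by the search in iteration $i$.*

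The only earlier proof we know is theirs. It quotes the flow algorithm for edge-disjoint paths and simulates vertex splitting with four cases of admissible edges. It identifies a vertex by its lex-min basis, which takes two propositions from [1] and extra pivots whenever a degenerate vertex is met. It also uses, without proof, the fact that lex-positive bases reveal every edge. Finally, its bound on table searches is $O(kd^2|V|\log|V|)$, which can exceed the time stated for simple polytopes, as the authors observe.

We keep their plan of depth-first augmentation with reverse search at degenerate vertices, but we assume none of those results. The proof rests on three points:

- With a loop at each inner vertex, a set of disjoint paths becomes a matching. One rule replaces the four cases, and one count proves maximality.
- The number $cv$ identifies the vertex $v$. Any lex-positive basis of $v$ will then serve, lex-min bases disappear, and a table search costs only $O(n)$.
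- The simplex method never lowers its objective. Applied to two different objectives, this gives all that we need to know about degenerate vertices.

The loop construction is the classical reduction of disjoint paths to bipartite matching, which goes back to Orden and Hoffman, and the search is the usual alternating path method; see [9, Chapter 16]. The perturbation is due to Charnes [5], and reverse search to Avis and Fukuda [2]. That lexicographic bases suffice for finding neighbours is also known; see Geue [7]. Our contribution is the combination, which is short enough to prove in full.

Sections 2 and 3 treat the digraph and the polytope separately, and Section 4 joins them. In Section 5 we prove Theorem 2 with $d^2$ in place of $d^3$. Theorem 1 is not used, and we derive it at the end from the stopping condition of the search.

## 2 Disjoint Paths as Matchings

Add a loop at every inner vertex of $D_c(P)$, and count the loops as arcs. A *matching* is a set $M$ of arcs such that every inner vertex is the head of exactly one arc of $M$ and the tail of exactly one. Its *value* is the number of its arcs that leave $s$.

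Since $D_c(P)$ is acyclic, the non-loop arcs of a matching of value $m$ form $m$ disjoint $s$–$t$ paths. Conversely, $m$ disjoint paths, together with the loops at the unused vertices, form a matching of value $m$. For an inner vertex $w$, let $p(w)$ be the tail of the arc of $M$ entering $w$.

**Algorithm 1 (Augment$(u)$)**

1. Mark $u$.
2. For each arc $uw\notin M$:
   - if $w=t$, add $ut$ to $M$ and return *success*;
   - otherwise, if $p(w)$ is unmarked and Augment$(p(w))$ succeeds, replace the arc of $M$ entering $w$ by $uw$ and return *success*.
3. Return *failure*.

The arcs in step 2 may be listed in any order and with repetitions.

**Lemma 1** *Run Augment$(s)$ with no vertex marked. If it succeeds, $M$ becomes a matching of value one greater. If it fails, $M$ is unchanged and has maximum value.*

**Proof.** Nothing in $M$ changes until some call finds a new arc to $t$. Let the calls then active be at $u_0=s,u_1,\dots,u_r$, where $u_i=p(w_i)$ was reached through the arc $u_{i-1}w_i$. The $u_i$ are distinct because of the marks, and hence so are the $w_i$. The algorithm adds $u_rt$ and replaces each $u_iw_i$ by $u_{i-1}w_i$. This preserves both degrees of every inner vertex and adds one arc leaving $s$.

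Suppose instead that the search fails. Let $S$ be the set of marked vertices, let $W$ be the set of inner vertices $w$ with $p(w)\in S$, and let $e$ be the number of arcs from $S$ to $t$. Every arc with tail in $S$ either has its head in $W$ or is an arc of $M$ entering $t$. For arcs in $M$ this follows from the definition of $W$, and for the others it holds because every call failed.

Any matching of value $m$ has exactly $|S|-1+m$ arcs with tail in $S$. Therefore

$$|S|-1+m\le |W|+e. \tag{1}$$

Equality holds for $M$, which contains all $e$ arcs from $S$ to $t$ and an arc from $S$ to each vertex of $W$. So $M$ has maximum value. □

## 3 Finding Neighbours: Two Uses of the Simplex Method

We use dictionaries as in Chvátal [6]. Let $y_i=b_i-a_ix$ be the slack variables. A *cobasis* is a set $N$ of $d$ indices whose vectors $a_j$ are linearly independent. Its *dictionary* is

$$y_i=b'_i-\sum_{j\in N}a'_{ij}y_j\quad(i\notin N),\qquad cx=z'+\sum_{j\in N}c'_jy_j .$$

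A *pivot* exchanges $j\in N$ with an index $i\notin N$ having $a'_{ij}\ne0$, and takes $O(nd)$ time.

**Proposition 1** *The dictionary of any cobasis $N'$ can be reached from that of $N$ in $|N'\setminus N|\le d$ pivots.*

**Proof.** Take $i\in N'\setminus N$. The vector $a_i$ is not spanned by the $a_j$ with $j\in N\cap N'$, so $a'_{ij}\neq0$ for some $j\in N\setminus N'$. Pivot and repeat. The intermediate dictionaries need not be feasible. □

For $\varepsilon>0$, let $P_\varepsilon$ be the polytope defined by $y_i\ge-\varepsilon^i$ for $i=1,\dots,n$. At the point where the inequalities indexed by $N$ are tight, inequality $i\notin N$ has slack

$$\sigma_i=b'_i+\varepsilon^i+\sum_{j\in N}a'_{ij}\varepsilon^j .$$

This is a nonzero polynomial in $\varepsilon$ with at most $d+2$ terms. We take $\varepsilon$ sufficiently small and treat it as a symbol. Two such polynomials are then compared lexicographically, lowest power first, in $O(d)$ time.

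Call $N$, or its complementary basis, *lex-positive* if every $\sigma_i$ is positive. Let $B$ be the set of lex-positive cobases. A feasible cobasis becomes lex-positive if its inequalities are numbered last, which is the usual way to obtain a starting dictionary. Since no $\sigma_i$ vanishes, $P_\varepsilon$ is simple, and we identify its vertices with the members of $B$.

If $N\in B$, then all $b'_i\ge0$, so setting $y_j=0$ for $j\in N$ gives a vertex $v(N)$ of $P$. Put $B_v=\{N\in B:v(N)=v\}$.

For $N\in B$ and $j\in N$, raising $y_j$ leads along an edge of $P_\varepsilon$ to the vertex $N[j]=N-j+i$. The index $i$ is found by the *ratio test*: it minimizes $\sigma_i/a'_{ij}$ subject to $a'_{ij}>0$. This takes $O(nd)$ time. If $P$ is simple it takes $O(n)$ time, because the constant terms decide: a tie for their minimum would give a vertex of $P$ with $d+1$ tight inequalities.

In $P$, passing from $v(N)$ to $v(N[j])$ raises $y_j$ from $0$ to

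$$\theta=b'_i/a'_{ij}\ge0,\qquad\text{so that}\qquad c\,v(N[j])=z'+c'_j\theta. \tag{2}$$

Given an affine function $f$, call $j\in N$ *improving* if $y_j$ has a positive coefficient when $f$ is written in the variables indexed by $N$. The *simplex method for $f$* replaces $N$ by $N[j]$, for the least improving $j$, as long as there is one.

**Proposition 2** *From any $N\in B$, the simplex method for $f$ terminates and never decreases $f(v(N))$. At termination, $N$ maximizes $f$ over $P_\varepsilon$ and $v(N)$ maximizes $f$ over $P$.*

**Proof.** Each step strictly increases $f$ on $P_\varepsilon$, and does not decrease $f(v(N))$ because $\theta\ge0$. At termination no coefficient of $f$ is positive, which gives optimality in both polytopes. □

Our first use of this proposition shows that no edge of $P$ is lost.

**Lemma 2** *If $B_v\neq\emptyset$, the neighbours of $v$ in $P$ are exactly the vertices $v(N[j])\ne v$ with $N\in B_v$ and $j\in N$.*

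**Proof.** Such a vertex shares $d-1$ independent tight inequalities with $v$, so it is a neighbour.

Conversely, let $vw$ be an edge. Take a linear function maximized over $P$ exactly on this edge, and tilt it slightly to get a function $f$ for which $w$ is the unique best vertex and $v$ the unique second best. Start the simplex method for $f$ in $B_v$. By Proposition 2 it stays in $B_v\cup B_w$ and ends in $B_w$, so some step goes from $B_v$ to $B_w$. □

The second use lets us visit $B_v$ without storing it.

**Lemma 3** *Given the dictionary of any $N_0\in B_v$, the neighbours of $v$ can be listed in $O(nd^2|B_v|)$ time, or $O(nd)$ time if $P$ is simple. The list has at most $d|B_v|$ entries, possibly with repetitions. An entry for $w$ consists of the number $cw$ and a member of $B_w$. Between entries the procedure keeps only $O(d)$ indices and its current dictionary.*

**Proof.** The function $g=-\sum_{i\in N_0}y_i$ is maximized over $P_\varepsilon$ only at $N_0$, and over $P$ only at $v$. By Proposition 2, the simplex method for $g$, started anywhere in $B_v$, stays in $B_v$ and ends at $N_0$. Its steps therefore form a tree on $B_v$ rooted at $N_0$. The parent of a node is found from its dictionary in $O(nd)$ time, by forming the row of $g$ and making one ratio test.

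Traverse this tree from $N_0$. At a node $N$, make the ratio test for each $j\in N$ in increasing order.

- If $\theta>0$, report $N[j]$ and the value given by (2).
- If $\theta=0$, pivot to $N[j]\in B_v$. If its parent is $N$, continue from there with its first index. Otherwise pivot back.

When the indices of $N$ are exhausted, stop if $N=N_0$. Otherwise pivot to the parent $N'$ and resume after the unique index in $N'\setminus N$. Thus only $N_0$, $N$ and $j$ need to be remembered.

Each of the $d|B_v|$ pairs $(N,j)$ is treated once, in $O(nd)$ time, and by Lemma 2 the list is correct. If $P$ is simple, then $\theta>0$ always, and the procedure consists of $d$ ratio tests and reports, each taking $O(n)$ time. □

## 4 Description of the Algorithm

We name a vertex $v$ by the number $cv$. By general position this is unambiguous, whichever member of $B_v$ we happen to hold. We keep one working dictionary and two balanced search trees:

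- **S** contains the names of the marked vertices.
- **R** contains the non-loop arcs $uw$ of $M$, ordered lexicographically by $(cw,cu)$. Each is stored with a member of $B_u$.

A search in **R** decides whether a non-loop arc belongs to $M$. For inner $w$, a search on the first component $cw$ either returns the name and a cobasis of $p(w)$, or finds nothing, in which case $p(w)=w$.

**Algorithm 2 ($k$ Disjoint Monotone Paths)**

1. From the starting dictionary, run the simplex method for $cx$ to learn the name of $t$. Then run it for $-cx$ to reach a member of $B_s$. Let **R** be empty, so that $M$ consists of all the loops.
2. Empty **S** and call Augment$(s)$. Repeat this until $k$ of these calls have succeeded or one has failed.
3. Output the paths by following **R** backwards from each of its arcs entering $t$.

A call Augment$(u)$ begins with the dictionary of some $N_0\in B_u$. It considers the loop at $u$, if $u\ne s$, and the arcs to the neighbours $w$ with $cw>cu$. It obtains these one at a time from Lemma 3. If it inserts an arc in **R**, it stores $N_0$ with it.

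To call Augment$(p(w))$, it saves its $O(d)$ local variables and moves the dictionary to a member of $B_{p(w)}$ by Proposition 1. This cobasis comes from **R** if $p(w)\ne w$, and from the list entry for $w$ otherwise. When the call returns, it moves the dictionary back in the same way. In particular, each iteration of step 2 ends at a member of $B_s$, ready for the next.

## 5 Complexity & Number of Paths

### 5.1 Complexity

**Theorem 3** *Let $P$ be a full dimensional $d$-polytope given by $n$ inequalities and a lex-positive dictionary, let $cx$ be in general position, and let $k\ge1$. Algorithm 2 finds $k$ disjoint $s$–$t$ paths in $D_c(P)$, or a maximum collection if there are fewer than $k$. With unit-cost arithmetic it takes $O(knd^2|B|)$ time, and $O(knd|V|)$ time if $P$ is simple. Besides the input and one dictionary, iteration $i$ uses $O(d|U_{i-1}|+d|S_i|)$ space, with $U_{i-1}$ and $S_i$ as in Theorem 2.*

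**Proof.** Correctness follows from Lemmas 1 and 3.

A vertex is determined by its tight inequalities, so $|V|\le2^n$. Each search tree has at most $2|V|$ keys, and each key consists of one or two numbers. Hence every tree operation takes $O(n)$ time.

Charge to a call Augment$(u)$ its list of neighbours, its tree operations, and the moves of the dictionary just before and after it. There are $O(1)$ tree operations for each of at most $d|B_u|+1$ arcs. Each move takes at most $d$ pivots. If $P$ is simple, each move takes at most two, because $u$ is within two edges of the calling vertex and adjacent vertices have cobases differing in one index. The charges are therefore:

| | general $P$ | simple $P$ |
|---|---|---|
| listing neighbours | $O(nd^2\lvert B_u\rvert)$ | $O(nd)$ |
| tree operations | $O(nd\lvert B_u\rvert)$ | $O(nd)$ |
| moving the dictionary | $O(nd^2)$ | $O(nd)$ |

In one iteration each vertex is called at most once, and the sets $B_u$ of the called vertices are nonempty and disjoint. So an iteration takes $O(nd^2|B|)$ time, or $O(nd|V|)$ if $P$ is simple. There are at most $k$ iterations. Step 1 takes $O(nd|B|)$ time, where $|B|=|V|$ if $P$ is simple. Step 3 takes $O(n)$ time for each arc of **R**, which we charge to its insertion. This proves the time bounds.

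At the start of iteration $i$, the tree **R** has at most $2|U_{i-1}|$ records of size $O(d)$. Each marked vertex accounts for one key in **S**, at most one suspended call of size $O(d)$, and at most one new record in **R**. This proves the space bound. □

Theorem 2 follows at once.

### 5.2 Number of Paths

For completeness we show that the algorithm always finds $k$ paths when $k\le d$. The geometric ideas here are not new: the hyperplane through a separating set is Balinski's [4], and Holt and Klee [8] also argue by projection.

**Proof of Theorem 1.** Suppose that Augment$(s)$ fails on a matching of value $m<d$, and let $S$, $W$ and $e$ be as in Lemma 1. The loops show that $S\setminus\{s\}\subseteq W$, so equality in (1) reads $m=|W\setminus S|+e$. Let $X$ consist of the vertices in $W\setminus S$ and the midpoints of the $e$ edges from $S$ to $t$. Then $|X|\le d-1$ and $s,t\notin X$. Every directed $s$–$t$ path leaves $S$, and so passes through a point of $X$.

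There is a nonzero affine function $h$ that vanishes on $X$ and has $h(s)=h(t)$, since these are at most $d$ homogeneous linear conditions on $d+1$ coefficients. As $P$ is full dimensional, we may choose its sign so that $h(s)\ge0$ and $h$ is positive somewhere on $P$.

Project $P$ onto a polygon by $x\mapsto(cx,h(x))$. The upper boundary is the graph of a concave function on $[cs,ct]$. This function is nonnegative at both ends and positive somewhere, so it is positive on $(cs,ct)$.

Each upper edge of the polygon is the image of a face of $P$. In that face, follow improving edges from the lowest vertex to the highest. By general position these paths join to form a directed $s$–$t$ path. On this path $h>0$, except possibly at $s$ and $t$. So the path misses $X$, a contradiction. □
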